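# Sandlot: Metadata-Private Messaging on an Unverified Parallel Mixnet

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that hide who talks to whom can scale by spreading traffic over a parallel mixnet and covering it with noise. An active adversary can discard that noise, so existing designs police their servers with verifiable shuffles, traps or checkpoints, and stop when a check fails.

We prove that mixing needs none of these checks. If routes are uniformly random and every server adds *one* dummy per hop, a parallel mixnet simulates a single trusted mix whose inputs the adversary may block. The adversary controls the network and a fixed set containing any fraction $f<1$ of the $m$ servers. For $n$ inputs and statistical error $\eta$, routes of length $O(\log(nm/\eta)/(1-f))$ suffice. We assume idealized cryptography, and that honest servers process layers in order.

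On this mixnet we build Sandlot, a messaging protocol in which each user sends three onions per round. With routes of length $O(\log(nmk/\delta)/(1-f))$, it hides all conversations among honest users for $k$ rounds, up to statistical error $\delta$. Conversations start with a separate, costlier dialing step, which must be repeated after a loss.

## 1 Introduction

Encryption protects what Alice says to Bob, but the fact that they are talking remains visible to the network. Vuvuzela [20] hides this fact by sending every message through one chain of servers, each of which adds noise and shuffles. Its servers need not check one another, because one honest server supplies all the noise. For the same reason, adding servers does not add capacity.

Stadium [19] divides the messages and the noise among many servers, and identifies the difficulty this creates. Alice's privacy now depends on noise produced elsewhere, which the adversary can remove before it meets her message. Stadium responds by verifying its shuffles. Later designs use trap messages, noise verification or checkpoint onions [2, 3, 11, 13, 14], but they keep the same plan: detect the removal, then stop. Stadium also leaks a little in every round, so its users have a finite privacy budget. XRD [12] removes the budget, but each user sends $\Theta(\sqrt m)$ messages, and shuffles are still verified.

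This paper shows that servers do not have to detect anything. In our mixnet a server takes whatever has arrived, adds one dummy, shuffles and forwards. The adversary may drop packets anywhere, choosing them from the traffic it has seen. We prove that it learns essentially no more than it would by blocking inputs to a trusted mix.

The difficulty is that the usual route to a mixing proof is closed. The adversary can starve any server of traffic, so its belief about the location of Alice's packet need not approach the uniform distribution. We instead compare its beliefs about *two* users. Their disagreement is measured by the determinant of a $2\times2$ matrix. Delivering packets averages the two beliefs, dropping packets removes probability from them, and we show that the determinant collapses under every combination of the two.

A trusted mix does not by itself hide conversations, since the adversary can block Alice and see whether Bob's message goes unanswered. We close this gap by adapting the guarded exchange of Yodel [14].

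In the model of Section 2, our contributions are:

- A proof that a parallel mixnet with one dummy per server per hop simulates a trusted mix against an active adversary (Theorem 3). To our knowledge, this is the first such guarantee for a horizontally scalable mixnet whose servers neither verify nor abort.
- A messaging protocol on this mixnet with constant per-user traffic in onions, apart from dialing. Its path length and noise grow only logarithmically with the number of rounds (Theorem 4).
- A proof that the path length is optimal up to a constant factor for $f\ge1/2$, small error and routes shorter than $m/4$, and that the dummy cannot be omitted (Theorem 5).

## 2 Goals

### 2.1 Threat Model

There are $m$ servers and $n$ honest users. Before the protocol starts, the adversary compromises any $fm<m$ servers of its choice. We write $\alpha=1-f$, so $\alpha\ge1/m$. The adversary also runs any number of users, and may observe, drop, delay or inject traffic on every link.

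Honest servers act on timers. We assume their clocks agree well enough that they perform the steps of the protocol in order. We assume nothing about network delay: a late packet is lost. We do not try to prevent denial of service, or to hide who uses the system.

**Cryptographic assumptions.** Server keys are public, and partners share a secret key. As in [2], we treat onion encryption [5, 6] as ideal:

- Removing a layer reveals only the next hop and a fresh one-time pad. Removing the last layer reveals the payload.
- The forms of an honestly built onion before and after an honest server cannot be linked by inspection.
- Each layer is bound to its server and protocol step. Altered and duplicate onions are discarded.

Secret values, including those derived from shared keys, are independent and uniform. They never collide and cannot be guessed. All our theorems are statistical statements in this model.

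### 2.2 Privacy

A *trusted mix* holds payloads $z_1,\dots,z_n$. Its adversary names a set $S\subseteq\{1,\dots,n\}$ and receives $(z_i)_{i\in S}$ in uniformly random order. The choice of $S$ models a hostile network in front of the mix.

**Definition 1.** *A mixnet* simulates a trusted mix with error $\eta$ *if there is a simulator with the following property. It interacts once with the trusted mix and, without rewinding, with the adversary. For every adversary and all payloads, the view it produces is within total variation distance $\eta$ of the real view.*

For messaging, an *input* to a round gives every honest user a message and either an honest partner or no partner. Before each round the adversary adaptively chooses two inputs. In world 0 the users always follow the first, and in world 1 the second. The adversary is not shown what honest users decrypt.

**Definition 2.** *A protocol is* $\delta$-private for $k$ rounds *if, for every adversary, its views of $k$ rounds in the two worlds are within total variation distance $\delta$.*

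This is $(0,\delta)$-differential privacy for arbitrary pairs of inputs, adjacent or not.

### 2.3 Scalability

In a conversation round, each user should send a constant number of onions. Each server should handle $O(1+n/m)$ honest packets in expectation, up to logarithmic factors.

## 3 Overview

**Unverified mixing.** Sandlot's basic operation is a *pass*, which carries onions through $d$ layers of servers. Servers exchange no proofs and never wait for one another.

**Sending and receiving messages.** Messages travel through dead drops, as in [19, 20]. In each round Alice anonymously opens two dead drops, one for her partner and one spare. Later she writes to one dead drop. She uses the one Bob opened for her if she knows it is open, and her own spare otherwise. In both cases the adversary sees one write to an open dead drop that nobody else writes to.

**Keeping a conversation alive.** Bob tells Alice that his dead drop is open by giving her a *token*. Each message carries the token for the next round, so only the first token has to come from dialing.

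## 4 Unverified Processing Pipeline

### 4.1 A Mixing Pass

To send a payload, a user chooses $d$ servers independently and uniformly, and builds an onion for that route. At the time for layer $t$, every server does the following once:

1. It removes one layer from each valid layer-$t$ onion it has received.
2. It adds one dummy onion, with payload $\bot$ and a fresh uniform route for layers $t+1,\dots,d$.
3. It forwards the batch in uniformly random order.

### 4.2 A Communication Round

A dead drop has a random address, which determines the untrusted server that hosts it. Round $r$ has four phases.

**Open.** Each user sends two onions through a pass. Each payload holds an address and a further onion, the *receipt*. The *spare* address is private to the user. The *shared* address is derived from the round, the user's name and the key shared with the partner. A user without a partner picks it at random. Hosts record the addresses that arrive.

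**Confirm.** Hosts send the receipts through a second pass, along fresh routes chosen by their owners. A receipt's payload names its owner and holds a secret nonce. A user who gets both receipts back is *ready*. A ready user $u$ with partner $v$ may release a token $\tau(u,v,r)$, derived from their shared key. The token is released in no other case.

**Write.** Each ready user $u$ sends one onion through a third pass. If $u$ has a partner $v$ and has obtained $\tau(v,u,r)$, its payload is $v$'s shared address and a fixed-length ciphertext. This ciphertext is authenticated and encrypted with a fresh pad derived from their key. Otherwise the payload is $u$'s spare address and a random string.

**Return.** The contents of each dead drop retrace the route of the onion that opened it. A server returns exactly one fixed-length string for each onion it accepted, masked with that layer's pad. It uses a random string if nothing came back.

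Rounds overlap: Open and Confirm of round $r+1$ run before Write of round $r$. A message from $u$ to $v$ in round $r$ includes $\tau(u,v,r+1)$ whenever $u$ may release it. Once two partners hold each other's tokens, they therefore exchange a message in every round until one of them leaves or one of their packets is lost.

### 4.3 Dialing

In publicly scheduled dialing rounds, after Confirm, every user posts one string on an untrusted bulletin board. It is the user's token if there is one to release, and a random string otherwise. Every user downloads the board.

This costs a download linear in the number of users, so it should be run infrequently. Stadium likewise leaves the start of a conversation to a separate protocol [15]. We use the simple version above so that Theorem 4 covers dialing too.

## 5 Observable Variables

A *node* is an honest server acting in one layer of a pass. A packet is *at cut $t$* once it has crossed $t$ layers. Inputs start at cut 0, and a dummy made in layer $t$ starts at cut $t$. We ignore packets built by the adversary, which it can follow on its own. A pass then exposes three things.

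**Next hops.** When a packet reaches cut $t-1$, the adversary learns its layer-$t$ server. If that server is compromised, the packet moves to cut $t$ at once. The adversary thus sees ahead to the packet's next node.

**Batches.** The adversary decides which of the packets addressed to a node are delivered in time. The node places these packets and its dummy at the next cut, under a secret uniform permutation. Dropping a packet anywhere else is no more useful than withholding it here.

**Payloads.** When a packet reaches cut $d$, the adversary learns its payload.

We may draw each hop at the moment it is revealed. Each draw is then uniform given the past, whichever input the packet continues. Consequently, *as long as payloads are withheld, the nodes' permutations are independent and uniform given the adversary's view.*

## 6 Privacy Analysis

We analyze two inputs, then a whole pass, and then many rounds.

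### 6.1 Two Inputs

Fix inputs $A$ and $B$, and withhold all payloads. Show the adversary the trajectories of all other inputs. The remaining packets, which belong to $A$, $B$ or a dummy, are *tracked*. The permutations of tracked packets are still independent and uniform given this larger view.

For a tracked packet $p$, let $x_p\in\mathbb R^2$ hold the conditional probabilities that $p$ belongs to $A$ and to $B$. The two inputs have vectors $(1,0)$ and $(0,1)$. A compromised server leaves vectors unchanged. If a node $v$ receives the set $R_v$ of tracked packets, each of its $|R_v|+1$ tracked outputs has vector

$$\mu_v=\frac1{|R_v|+1}\sum_{p\in R_v}x_p .$$

Define

$$G_t=\sum_{p\text{ at cut }t}x_px_p^{\top},$$

where the sum includes every tracked packet that ever reaches cut $t$. For packets $p,q$ at that cut, let $\pi_t(p,q)$ be the conditional probability that $p$ belongs to $A$ and $q$ to $B$.

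**Theorem 1.** *If $M$ tracked packets reach cut $t$, then*
$$\sum_{p,q}|\pi_t(p,q)-\pi_t(q,p)|\le M\sqrt{2\det G_t}.$$

*Proof.* See Appendix A. □

A small determinant therefore means that exchanging $A$ and $B$, when both survive, barely changes the distribution. The next theorem is the core of the paper.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every adversary, every $\lambda\ge1$ and every cut $h\ge C_0\lambda/\alpha$,*
$$\Pr[\det G_h>e^{-\lambda}]\le e^{-\lambda}.$$
*Moreover, $\det G_h\le1$ always.*

*Proof.* See Appendix B. □

For intuition, change coordinates so that $G_{t-1}$ is close to the identity. If a node is sent a long vector, it either loses that vector or averages it with the dummy's zero vector. If it is sent many short vectors, they tend to point in different directions, while its outputs all lie on one line. Both cases shrink the matrix, whatever the adversary delivers.

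The right coordinates depend on the adversary's choices, and these depend on hops it has seen in advance. The proof handles this by showing that a small, fixed family of coordinate changes suffices.

### 6.2 A Whole Pass

**Theorem 3.** *There is an absolute constant $C$ such that, in the model of Section 2, for every $f<1$ and $0<\eta<1$, a pass with at most $n$ honest inputs and*
$$d\ge\frac{C\ln(2nm/\eta)}{1-f}$$
*simulates a trusted mix with error $\eta$.*

*Proof.* See Appendix C. □

The theorem needs no minimum amount of honest user traffic. It holds for two users alone among any number of servers.

### 6.3 Communication Rounds

**Theorem 4.** *In the model of Section 2, for $0<\delta<1$, Sandlot with*
$$d\ge\frac{C\ln(24nmk/\delta)}{1-f}$$
*and any public dialing schedule is $\delta$-private for $k$ rounds.*

*Proof.* See Appendix D. □

It matters that receipts take fresh routes. Readiness is visible to the adversary. If receipts retraced their routes, it could choose which to drop after seeing all the hops, and Theorem 2 would not apply. Message contents can retrace their routes because users do not visibly react to them.

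### 6.4 Path Length and Noise

In each round a user sends at most three onions, two of which contain receipts. A server creates $3d$ dummies and handles $O(d(n/m+d))$ honest packets in expectation.

**Theorem 5.** *Consider mixnets with two honest inputs and at least three possible payloads.*

*(a) Let $f\ge1/2$. Suppose each input travels as an onion through at most $d\le m/4$ servers, chosen independently of which are compromised, and all payloads appear when nobody deviates. Simulating a trusted mix with error $\eta$ requires $d\ge\ln(1/(2\eta))/(3\alpha)$, whatever noise or verification is used.*

*(b) Without its dummies, the pass of Section 4.1 has error at least $(1-d/m)/2$.*

*Proof.* See Appendix E. □

In the range of part (a), and for $\eta\le1/(4nm)$, verification could shorten our routes by at most a constant factor. The constant $C$ from our proof is large. We have not optimized it or implemented the protocol.

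## 7 Fault Tolerance Extension

A crashed server is a special case of dropped packets. It does not affect privacy, and packets that avoid it proceed normally. A lost packet can, however, interrupt a conversation until the next dialing round.

To tolerate accidental loss, each user can run $w$ copies of the client and put all released next-round tokens in every message. Appendix D allows tokens to travel in any manner, so Theorem 4 holds with $wn$ in place of $n$.

A delivery by one copy needs six trips: four address-and-receipt loops, one write and one return. Suppose trips succeed independently with probability at least $p$. An established conversation then fails within $k$ rounds with probability at most $2k(1-p^6)^w$. This does not protect availability against compromised servers, which can destroy most traffic without being identified.

## 8 Related Work

**Metadata-private messaging.** Dead drops, the padded return path and noise added at each hop come from Vuvuzela [20]. Stadium [19] posed the problem of discarded noise that we address. Atom [11] uses proofs or traps, and XRD [12] a cheaper verified shuffle.

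Karaoke [13] and Yodel [14] are the closest systems. They use random routes and argue that two users' packets can be exchanged, but their servers verify that noise has survived. Our spare dead drop and guarded write adapt Yodel's guarded circuit exchange. Private information retrieval offers a different approach with heavier cryptography [21].

**Provable onion routing.** Rackoff and Simon [17] handle active attacks with multiparty computation. Ando, Lysyanskaya and Upfal prove that random routes resist a passive adversary, and add checkpoints and aborts for an active one [2, 3]. In asynchronous designs, servers mark onions that arrive late [1, 4].

Several of these protocols also make the set of delivered messages independent of who sent them, a property called equalizing in [3]. Theorem 3 does not provide it. Sandlot avoids the need for it through the guarded write.

**Dummy traffic.** Serjantov, Dingledine and Syverson [18] consider dummies added at each flush as a defense against active attacks on a mix. Loopix [16] uses loop traffic to detect such attacks. Neither proves that a network of mixes simulates a trusted one.

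**Mixing analysis.** Goodrich and Mitzenmacher [8] analyze parallel mixing through a sum of squared posterior probabilities. Ingo, Druschel and Garg [9] compute the variance exactly for random routes and an adversary that follows the protocol. Our matrix $G_t$ is a two-user version of that potential. The identity behind Theorem 1 is of Karlin–McGregor type [10], and Theorem 5(a) is the familiar compromised-path argument (see [7]). The new step is Theorem 2, which holds under adaptive dropping.

## 9 Conclusion

With idealized onions and static corruption, one dummy per server per hop makes a parallel mixnet as private as a trusted mix behind a hostile network. Conversations can then be hidden with logarithmic path length and no checks between servers. Practical constants, cheaper dialing and resistance to denial of service remain open.

## A Exchanging Two Inputs

We prove Theorem 1 by showing, by induction on $t$, that

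$$\pi_t(p,q)-\pi_t(q,p)=\det(x_p,x_q). \tag{1}$$

This holds at cut 0. If $p=q$, or if $p$ and $q$ leave the same node, both sides vanish.

Otherwise, let $\kappa(p',p)$ be the conditional probability that $p$ continues the packet $p'$ at cut $t-1$. Different nodes have independent permutations, so

$$\pi_t(p,q)=\sum_{p',q'}\pi_{t-1}(p',q')\,\kappa(p',p)\,\kappa(q',q),\qquad x_p=\sum_{p'}\kappa(p',p)\,x_{p'} .$$

Subtracting the formula for $\pi_t(q,p)$ and using bilinearity of the determinant gives (1).

By Cauchy–Binet, $\sum_{p,q}\det(x_p,x_q)^2=2\det G_t$. Cauchy–Schwarz over the $M^2$ ordered pairs finishes the proof. □

## B Collapse of the Determinant

We prove Theorem 2. Let $C_1\ge5$ be an absolute constant, chosen at the end. Put

$$K=\lceil C_1\lambda\rceil,\qquad \ell=\lceil1/\alpha\rceil,\qquad D=K\ell .$$

With $C_0=4C_1$ we have $D\le h$. Divide the first $D$ layers into $K$ *blocks* of $\ell$ layers. Let $\mathcal E$ be the event $\det G_h>e^{-\lambda}$.

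### B.1 Loss at a Node

Let $I_v\supseteq R_v$ be the tracked packets addressed to node $v$, whether delivered or not. Expanding the squares gives

$$\begin{aligned}\Delta_v&:=\sum_{p\in I_v}x_px_p^\top-(|R_v|+1)\mu_v\mu_v^\top\\&=\sum_{p\in I_v\setminus R_v}x_px_p^\top+\sum_{p\in R_v}(x_p-\mu_v)(x_p-\mu_v)^\top+\mu_v\mu_v^\top .\end{aligned}\tag{2}$$

The difference $G_{t-1}-G_t$ is the sum of $\Delta_v$ over the nodes of layer $t$. Hence $I=G_0\succeq G_1\succeq\cdots\succeq0$ in the semidefinite order, and $\det G_h\le1$.

Given a matrix $T$, define the *loss* of $v$ as $L_v=\operatorname{tr}(T\Delta_vT^\top)$. Let $\mathcal L_v$ be a line through the origin containing $T\mu_v$. Then

$$L_v\ge\tfrac12|Tx_p|^2\quad\text{for every }p\in I_v, \tag{3}$$

$$L_v\ge\sum_{p\in I_v}\operatorname{dist}(Tx_p,\mathcal L_v)^2 . \tag{4}$$

For (3), a dropped packet contributes $|Tx_p|^2$ through (2). For a delivered packet, use $|y-z|^2+|z|^2\ge|y|^2/2$ with $y=Tx_p$ and $z=T\mu_v$. This is where the dummy is needed. Inequality (4) holds term by term, since $0$ and $T\mu_v$ both lie on $\mathcal L_v$.

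### B.2 A Small Family of Coordinates

**Lemma 6.** *There is a family $\mathcal F$ of sequences $(T_1,\dots,T_K)$ of matrices, fixed before the execution, with $\ln|\mathcal F|=O(\lambda\ln C_1)$. On $\mathcal E$, some sequence in $\mathcal F$ satisfies*
$$0.9\,I\preceq T_i\,G_{(i-1)\ell}\,T_i^\top\preceq I\qquad(1\le i\le K). \tag{5}$$

*Proof.* For a unit vector $u$, let
$$Q_u=0.99\bigl(I+(0.9^{-1/2}-1)uu^\top\bigr).$$
Its determinant exceeds $1.03$. Fix a finite set $\mathcal Q$ of such matrices that comes within operator norm $0.01$ of every $Q_u$.

Suppose $0\preceq H\preceq I$ has an eigenvalue below $0.9$, with eigenvector $u$. Then $\|Q_uH^{1/2}\|\le0.99$, so some $Q\in\mathcal Q$ satisfies $QHQ^\top\preceq I$.

Start with $T=I$. At the start of block $i$, while $H=TG_{(i-1)\ell}T^\top$ has an eigenvalue below $0.9$, replace $T$ by $QT$ for such a $Q$. Call the result $T_i$. The bound $H\preceq I$ carries over to the next block because $G_t$ decreases.

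On $\mathcal E$, after $j$ replacements in total we have $1.03^{2j}e^{-\lambda}\le\det H\le1$. So there are at most $J=\lfloor17\lambda\rfloor$ replacements. The sequence is therefore described by a word with $J$ letters from $\mathcal Q\cup\{I\}$ and $K$ separators. Let $\mathcal F$ consist of all sequences so described. Then

$$|\mathcal F|\le\binom{K+J}{J}(|\mathcal Q|+1)^J\le\bigl(e(1+K/J)(|\mathcal Q|+1)\bigr)^J .\qquad\square$$

### B.3 Random Routes

Fix any sequence in $\mathcal F$. Divide the directions of the plane, taken modulo $\pi$, into 12 *sectors* of angle $\pi/12$.

Consider a tracked packet $p$ at cut $t-1$, where layer $t$ is in block $i$. Its *mass* is $\min(|T_ix_p|^2,1)$, and its sector is that of $T_ix_p$. We ignore packets of mass zero. Both quantities are determined before the packet's layer-$t$ server is drawn.

Let $\gamma=1/20000$. Reveal the draws one at a time, and define the following.

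- A node is *full* for sector $s$ once the packets of that sector addressed to it have total mass at least $\gamma/m$.
- Sector $s$ is *open* in layer $t$ while at least a quarter of that layer's $\alpha m$ nodes are not full for $s$.
- A packet is *eligible* if its sector is open in its layer just before its draw.
- An eligible packet *scores* if it draws a node that is not yet full for its sector.

Let $W$ and $Z$ be the total masses of eligible and scoring packets in the first $D$ layers.

**Lemma 7.** *With probability at least $1-e^{-\lambda}$, every sequence in $\mathcal F$ satisfies*
$$\alpha W/8\le Z+\lambda+\ln|\mathcal F| . \tag{6}$$

*Proof.* Given the past, an eligible packet scores with probability at least $\alpha/4$. Let $a\in[0,1]$ be its mass and $\xi$ the indicator that it scores. Since $1-e^{-a}\ge a/2$,

$$\mathbb E[e^{-a\xi}\mid\text{past}]\le1-\tfrac\alpha4(1-e^{-a})\le e^{-\alpha a/8}.$$

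Thus the running value of $\exp(\alpha W/8-Z)$ is a supermartingale starting at 1. Apply Markov's inequality to its final value, and take a union bound over $\mathcal F$. □

### B.4 Counting Layers

Suppose that $\mathcal E$ and the event of Lemma 7 both hold. We derive a contradiction. Take a sequence satisfying (5), and measure masses and losses in block $i$ using $T_i$. By (5), each packet's mass equals $|T_ix_p|^2$.

**Total loss.** If $0\prec H'\preceq H\preceq I$, concavity of $\ln\det$ gives

$$\ln\det H-\ln\det H'\ge\operatorname{tr}\bigl(H^{-1}(H-H')\bigr)\ge\operatorname{tr}(H-H').$$

Apply this to $H=T_iG_{t-1}T_i^\top$ and $H'=T_iG_tT_i^\top$, and sum over the first $D$ layers. The factors $\det T_i$ cancel in each term, leaving

$$\sum_vL_v\le-\ln\det G_D\le\lambda. \tag{7}$$

**Scoring mass.** Fix a node $v$ and a sector. Its scoring packets, excluding the last, have total mass below $\gamma/m$. The last has mass at most $2L_v$, by (3). Summing over 12 sectors and $\alpha mD$ nodes gives

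$$Z\le12\gamma\alpha D+24\lambda. \tag{8}$$

**Balanced layers.** Call layer $t$ in block $i$ *balanced* if $T_iG_{t-1}T_i^\top\succeq I/2$. By (5), a block containing an unbalanced layer has loss above $0.4$. By (7), there are at most $2.5\lambda\le K/2$ such blocks. So at least $D/2$ layers are balanced.

A balanced layer has two distinct, non-adjacent sectors that each have mass at least $1/48$. Otherwise, all sectors of that mass would lie within angle $\pi/12$ of one line. The total mass is at most 2, and the other sectors have total mass at most $1/4$. A unit normal $u$ to that line would then satisfy

$$u^\top T_iG_{t-1}T_i^\top u\le2\sin^2(\pi/12)+\tfrac14<\tfrac12,$$

contradicting balance. Choose two such sectors in each balanced layer.

**Case 1: one of the two sectors is open at the end.** It was then open throughout, so the layer contributes at least $1/48$ to $W$. By (6) and (8), the number of these layers is at most

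$$48W\le4608\gamma D+\frac{384(25\lambda+\ln|\mathcal F|)}{\alpha}\le\frac D4+\frac{O(\lambda\ln C_1)}{\alpha}.$$

**Case 2: neither sector is open at the end.** More than half of the layer's nodes are then full for both. The sectors are at least $\pi/12$ apart, so any line makes an angle of at least $\pi/24$ with every direction in one of them. Since $\sin^2(\pi/24)>1/60$, inequality (4) gives $L_v\ge\gamma/(60m)$ at each such node. The layer's loss is at least $\gamma\alpha/120$. By (7), there are at most $120\lambda/(\gamma\alpha)$ of these layers.

Adding the two cases gives $D/2\le D/4+O(\lambda\ln C_1)/\alpha$. Therefore

$$C_1\lambda\le K\le\alpha D=O(\lambda\ln C_1),$$

with an absolute implied constant. This is false for large enough $C_1$. So $\mathcal E$ occurs only when the event of Lemma 7 fails, and $\Pr[\mathcal E]\le e^{-\lambda}$. □

## C Simulating a Trusted Mix

We prove Theorem 3. Let $h=\lfloor d/2\rfloor$ and $\lambda=\alpha h/C_0$, which is at least 1 for large $C$.

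**Withholding payloads.** Modify the pass so that payloads are withheld until all nodes of layer $h$ have acted. No later node acts before then. The change therefore matters only if some packet at cut $h$ has compromised servers in all its remaining layers. This has probability at most $(n+mh)e^{-\alpha h}$.

In the modified pass, let $V$ be the adversary's view after layer $h$, just before any payload is shown. Let $S$ be the set of inputs that reach cut $h$, and let $\sigma$ map each of them to its packet there. Write $P$ for the law of $(V,S,\sigma)$.

**One exchange.** Let $\tau_{AB}$ exchange $\sigma(A)$ and $\sigma(B)$ if both inputs are in $S$, and do nothing otherwise. The larger view of Section 6.1 determines $V$ and the fates of all other inputs. At most $M=2+mh$ tracked packets reach cut $h$. Theorems 1 and 2 give

$$\|P-\tau_{AB}P\|_1\le\mathbb E\sum_{p,q}|\pi_h(p,q)-\pi_h(q,p)|\le M\sqrt2\,(e^{-\lambda/2}+e^{-\lambda})\le3Me^{-\lambda/2}.$$

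**All permutations.** Let $P_S$ be the restriction of $P$ to one value of $S$, without renormalizing. By selection sort, every permutation $\rho$ of $S$ is a product of transpositions with no pair repeated. Permutations preserve the $\ell_1$ norm, so

$$\|P_S-\rho P_S\|_1\le\sum_{\{A,B\}\subseteq S}\|P_S-\tau_{AB}P_S\|_1 .$$

Let $\bar P$ be the law obtained by composing $\sigma$ with a uniform permutation of $S$. Average the inequality over $\rho$ and sum over $S$. The total variation distance between $P$ and $\bar P$ is then at most $n^2Me^{-\lambda/2}$.

**The simulator.** It runs the first $h$ layers of the modified pass, which requires no payloads. It names the resulting set $S$ to the trusted mix and assigns the returned payloads, in order, to the packets in $\sigma(S)$. It then runs the remaining layers honestly.

The simulator places payloads according to $\bar P$, and the modified pass places them according to $P$. The rest of the execution is the same randomized function of the view and the placement. The error is therefore at most

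$$n^2(2+mh)e^{-\alpha h/(2C_0)}+(n+mh)e^{-\alpha h}.$$

Since $h\le m\cdot\alpha h$, this is at most $\eta$ when $\alpha d\ge C\ln(2nm/\eta)$ and $C$ is large enough. □

## D Hiding Conversations

We prove Theorem 4. Put $\eta=\delta/(6k)$. Each pass has at most $2n$ honest inputs, so Theorem 3 applies with error $\eta$.

First consider one round, run against an *environment*. The environment controls the adversary and chooses the partners and messages. It knows who is ready, since it delivers the receipts. Before Write, it also chooses which users obtain their partner's token, among those tokens that may be released. It does not see what users decrypt in this round.

**Lemma 8.** *The environment's view of the round can be simulated with error $3\eta$, without using the partners, the messages or the delivery of tokens.*

*Proof.* In Return, each node emits one string for each honest onion it accepted, masked with a fresh pad. Replace these strings by uniform ones. Likewise replace the ciphertexts in Write by uniform strings. Neither change affects the view.

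Now replace the three passes, in order, by the simulator of Theorem 3. Each replacement costs $\eta$, because the payloads of a pass are independent of its routes and permutations. Consider what the three trusted mixes reveal.

*Open* reveals a list of independent uniform addresses, each with a receipt. The surviving inputs are assigned to list positions by a uniform bijection. Here an input is a pair consisting of a user and the label "spare" or "shared".

*Confirm* has these list positions as its inputs. Its simulator names a set $X$ of positions and learns, in random order, the set $Y$ of Open inputs that occupy them. Given everything revealed so far, the bijection $\beta:Y\to X$ is still uniform. Both inputs of every ready user belong to $Y$, since nonces cannot be guessed.

*Write* has one input for each ready user. Its target is either that user's spare or the shared dead drop of a ready partner who named that user. In both cases the target belongs to $Y$. Targets are distinct, since each user names at most one partner. They are also independent of $\beta$, given the view. For any set of $j$ users named to the third mix, the output is therefore a uniform sequence of $j$ distinct addresses from $X$, each with a uniform string.

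None of these distributions depends on the partners, the messages or the tokens. □

Fix a world. Replace the rounds by their simulations in the order $k,k-1,\dots,1$. When round $r$ is replaced, the environment runs the adversary, the bulletin board, all earlier real rounds and all later simulated rounds. It generates all tokens, which are independent of the addresses and pads of round $r$. It can therefore determine which round-$r$ tokens are delivered.

What users decrypt in round $r$ affects only the delivery of tokens for round $r+1$, and the simulator for that round ignores this. So Lemma 8 applies to each replacement. The simulators do not rewind, so the overlap between rounds causes no difficulty.

After all replacements, only the bulletin board is still generated using the inputs. Its entries are independent uniform strings whether or not they are tokens. The resulting view is thus the same in both worlds. Each real world is within $3k\eta$ of it, so the two worlds are within $6k\eta=\delta$ of each other. □

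## E Lower Bounds

We prove Theorem 5. Give the two inputs a uniformly random ordered pair of distinct payloads. Whatever set it names, an adversary of the trusted mix guesses this ordered pair with probability at most $1/2$.

A real adversary that drops nothing sees both payloads. Suppose it can trace the first input with probability $q$, and otherwise guesses their order. It succeeds with probability $(1+q)/2$, so the simulation error is at least $q/2$.

For (a), compromise a uniformly random set of $fm$ servers. The first input's whole route is compromised with probability at least

$$\prod_{i=0}^{d-1}\Bigl(1-\frac{\alpha m}{m-i}\Bigr)\ge(1-4\alpha/3)^d\ge e^{-3\alpha d},$$

using $d\le m/4$ and $\alpha\le1/2$. Some fixed set does at least as well. Hence $\eta\ge e^{-3\alpha d}/2$.

For (b), the two packets share a server in some layer with probability at most $d/m$. Otherwise each is alone in every batch and can be traced. □
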